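# Sharper When Stale: Optimal Difficulty-Guided Selection with Self-Refreshing Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Difficulty-aware reinforcement learning estimates each prompt's failure rate from $K$ buffered rollouts and favors estimates near $1/2$. Re-estimating every prompt before every step is treated as the ideal. A buffer, however, is rewritten only when its prompt is selected. We ask which curriculum this feedback produces, and which is the best it can produce. For the Beta sampler of DARE with concentration $\kappa$, we find a phase transition at $\kappa=K$. Below it, estimation noise is subtracted from the variance of the curriculum. Above it, with a subexponential budget of $T$ selections per prompt, the mean squared distance of the selected difficulties from $1/2$ is asymptotic to $\pi^2/(32K\log(T\sqrt K))$. With fresh estimates the same samplers cannot go below $1/(4K)$. We prove that the rate is optimal among all samplers that select prompts through their estimates, however adaptive, and that the constant is optimal among symmetric ones. For every fixed $K$, greedy selection is the optimal symmetric sampler on a large pool at an explicit sequence of budgets. The lower bounds come from a Neyman–Pearson inequality for refresh schedules.

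## 1 Introduction

Group-based reinforcement learning (RL) for language models [1] learns little from prompts that are always solved or always failed. Data selection methods therefore aim at prompts whose failure rate, or *difficulty*, is near $1/2$ [2, 3, 4].

DARE, proposed by Zhou et al. [5], estimates difficulty from a prompt-wise first-in-first-out buffer and samples prompts from a symmetric Beta density of the estimate. Its reference point is *Current FR Estimation*, which recomputes failure rates from fresh rollouts at each step. The two procedures differ even when the policy does not move. In DARE the estimate decides when a prompt is selected, and selection decides when the estimate is replaced. This raises our question:

> *Which true difficulties does this loop select, and how close to $1/2$ can any rule built on such a buffer keep them?*

The answer has three parts. ❶ *Leaving estimates in place sharpens selection.* An off-center estimate suspends a prompt, and small differences in difficulty make large differences in how often this happens. ❷ *The gain begins abruptly.* The order of the error improves once the Beta concentration exceeds the buffer size. ❸ *Elaborate scheduling adds little.* No annealing, retesting or feedback rule acting on the estimates improves the rate.

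Our contributions are:

1. **An inequality for all samplers.** The reciprocal of a prompt's expected number of rollout groups obeys the same constraint as the rejection probability of a test on a single group (Propositions 3.1 and 3.2).
2. **Exact optimality at every buffer size.** At its threshold budgets, greedy selection is optimal among symmetric samplers for every difficulty distribution and every monotone loss in our setting (Theorem 4.1).
3. **The phase transition of the Beta sampler,** with sharp constants on both sides (Theorem 4.2).
4. **A matching lower bound** over the whole range of budgets (Theorem 4.3).

The main model holds difficulties fixed. Section 4.3 extends the results for fixed sampling weights to a model of policy drift.

## 2 Preliminary Investigation

**Setting.** There are $N$ prompts. Their difficulties $d_q$ are drawn independently from a distribution $F$ on $[\varepsilon,1-\varepsilon]$, with $\varepsilon>0$. Prompt $q$ stores the number $X_q\sim\mathrm{Bin}(K,d_q)$ of failures in its latest group of $K\ge2$ rollouts. Its estimate is $\hat d_q=X_q/K$. This is DARE's estimator for a fixed policy, since all importance weights are then one.

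The buffers start full. Each step selects one prompt and redraws its $X_q$ independently. A run with *budget* $T$ has $n=\lfloor TN\rfloor$ steps, and its *risk* is

$$R_N=\mathbb E\Big[\frac1n\sum_{i=1}^n\ell(d_{q_i})\Big].$$

Here $q_i$ is the $i$th selected prompt and $\ell$ is a nondecreasing Lipschitz function of $|d-1/2|$. The default is $\ell(d)=(d-1/2)^2$. This is the squared distance to the target reported in [5], evaluated at the true difficulty.

**Samplers.** A sampler is *estimate-based* if at each step it names an occupied value of $X$ and receives a uniformly random prompt holding that value. The choice of value may be randomized. It may depend on the whole history, and even on the true difficulties. A sampler is *symmetric* if it names a value of $s=|X-K/2|$ and receives a uniformly random prompt with that value of $s$.

We compare three rules.

(i) The *Beta sampler* selects $q$ with probability proportional to $w(X_q)=(4\hat d_q(1-\hat d_q))^{\kappa/2}$, or uniformly if all weights vanish.

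(ii) The *greedy sampler* selects uniformly among the prompts with smallest $s$. It is the limit $\kappa\to\infty$.

(iii) *Current FR* uses fixed weights $w$, but all estimates are redrawn at no cost before every step. As $N\to\infty$, its selected difficulties have law proportional to $\mathbb E_d[w(X)]\,dF(d)$.

**An exact calculation.** For each possible value $j$ of $s$ other than the smallest, put

$$p_j(d)=\mathbb P_d(s\ge j),\qquad M_j=\frac1{p_j}-1,\qquad T_j=\int M_j\,dF,\qquad R^\star_j=\frac1{T_j}\int \ell M_j\,dF. \tag{1}$$

Run the greedy sampler until every prompt has $s\ge j$. Each prompt is redrawn until its first draw with $s\ge j$, so it is selected $M_j(d)$ times on average. Thus the *threshold budget* $T_j$ yields limiting risk $R_j^\star$. We write $T_{\max}=T_{K/2}$.

*Table 1: Large-pool risk for $K=8$ and $F$ uniform on $\{0.1,\dots,0.9\}$, computed from the formulas above. **Self-refreshing estimates select more accurately than fresh ones.***

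| Rule | Budget $T$ | Risk |
|---|---|---|
| Uniform selection | any | 0.0667 |
| Current FR, keeping only $\hat d=1/2$ | any | 0.0227 |
| Greedy, $j=1$ | 0.16 | 0.0205 |
| Greedy, $j=2$ | 0.90 | 0.0192 |
| Greedy, $j=3$ | 4.10 | 0.0173 |
| Greedy, $j=4$ | 31.6 | 0.0132 |

Two things stand out. ❶ **Accuracy of estimation does not determine accuracy of selection.** All the estimates use eight on-policy rollouts, and the Current FR row has the best symmetric weights for fresh estimates (Appendix E). ❷ **The risk falls as the budget grows,** although the sampler accepts estimates ever further from $1/2$. It remains to see whether another sampler could exploit this effect more fully.

## 3 Method

We reduce an adaptive sampler to a schedule acting on one prompt, and then bound how differently a schedule can treat two difficulties. We also give a formula for fixed weights.

### 3.1 From Samplers to Schedules

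Let $P$ be a distribution with full support on a finite alphabet $\mathcal X$. A *schedule* is a finite list $\sigma$ of stages $(x_i,\lambda_i)\in\mathcal X\times[0,1]$. A single prompt first draws a letter from $P$. At stage $i$, if it holds $x_i$, it redraws with probability $\lambda_i$. Let $A_\sigma(P)$ be its expected number of draws, including the first.

For estimate-based samplers the letter is $X$, and for symmetric samplers it is $s$. Let $P_d$ be the law of the letter, and set $M_\sigma(d)=A_\sigma(P_d)-1$. A run defines a random schedule: $x_i$ is the letter named at step $i$, and $1/\lambda_i$ is the number of prompts then holding it.

**Proposition 3.1 (Reduction; proof in Appendix B).** *Let $\sigma$ be the schedule defined by the run. For every Lipschitz function $g$,*

$$\mathbb E\,\Big|\frac1N\sum_{i=1}^n g(d_{q_i})-\int gM_\sigma\,dF\Big|\le CN^{-1/4}.$$

*The constant depends on $K,T,\varepsilon$ and $g$, but not on the sampler.*

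### 3.2 A Neyman–Pearson Inequality for Schedules

**Proposition 3.2 (Proof in Appendix B).** *For every schedule $\sigma$, all $P,Q$ of full support, and every $\Lambda>0$,*

$$\frac1{A_\sigma(Q)}\le\frac{\Lambda}{A_\sigma(P)}+\sum_x\big(Q(x)-\Lambda P(x)\big)_+ . \tag{2}$$

Any test $\varphi:\mathcal X\to[0,1]$ satisfies (2) with $\mathbb E_Q\varphi$ and $\mathbb E_P\varphi$ in place of the two reciprocals. So, for a given pair of difficulties, a schedule of any length obeys the bounds that govern a rule which tests each new group and retires the prompt upon rejection.

### 3.3 Fixed Sampling Weights

Fix weights $w\ge0$, not all zero. Give each prompt an independent clock that rings at rate $w(X_q)$, and redraw $X_q$ at each ring. The order of the rings reproduces sampling proportional to $w$. Let $M(d,t)$ be a prompt's expected number of rings by time $t$.

**Proposition 3.3 (Proof in Appendix C).** *If $\int M(d,t)\,dF=T>0$, then $R_N\to T^{-1}\int\ell(d)M(d,t)\,dF$. The function $M(d,\cdot)$ is increasing and concave, and*

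$$\widetilde M(d,t):=\int_0^\infty M(d,rt)e^{-r}\,dr=\frac{1}{\mathbb E_d[(1+tw(X))^{-1}]}-1. \tag{3}$$

As $t\to0$, $\widetilde M/t$ tends to the arithmetic mean of the weights, which is the Current FR law. As $t\to\infty$, it tends to their harmonic mean.

## 4 Results

### 4.1 Setup

Theorem 4.1 holds for every $K$, $F$ and $\ell$ as in Section 2. Theorems 4.2 and 4.3 use squared loss and assume that $F$ has a bounded density $f$ that is continuous and positive at $1/2$. In those two theorems we first take $R=\liminf_{N\to\infty}R_N$. We then let $K\to\infty$, with $T$ and $\kappa$ depending on $K$, and assume

$$L:=\log(T\sqrt K)\to\infty .$$

A constant budget is allowed. Define $a\in(0,1]$ by

$$K\,I(a)=\min\{L,\,K\log2\},\qquad I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$

If $L=o(K)$, then $K^2a^2\sim2KL$.

### 4.2 Main Results

**Greedy selection is the best symmetric rule.**

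**Theorem 4.1 (Proof in Appendix D).** *At budget $T_j$, every symmetric sampler has $R_N\ge R^\star_j-CN^{-1/4}$, with $C$ independent of the sampler. The greedy sampler has $R_N=R_j^\star+O(N^{-1/2})$. At budget $T_{\max}$, so does every Beta sampler with $\kappa>0$.*

Thus no symmetric sampler improves on the greedy rows of Table 1.

**The Beta sampler has a phase transition at $\kappa=K$.**

**Theorem 4.2 (Proof in Appendix E).**

*(a) Current FR with Beta weights and $\kappa/K\to\beta\in(0,\infty)$ has*

$$R\sim\frac14\Big(\frac1\kappa+\frac1K\Big).$$

*With any symmetric weights, it has $R\ge(1-o(1))/(4K)$.*

*(b) If $\kappa/K\to\beta\in(0,1)$ and $L=o(K)$, the Beta sampler has*

$$R\sim\frac14\Big(\frac1\kappa-\frac1K\Big).$$

*(c) If $\liminf\kappa/K>1$ and $T<T_{\max}$, the Beta sampler has*

$$R\sim\frac{\pi^2}{16K^2a^2}.$$

Parts (a) and (b) differ in the sign of the noise term. In (c), $\kappa$ disappears from the answer, and the rescaled curriculum has density $\pi^{-1}\operatorname{sech}y$. The risk is $\pi^2/(32KL)$ to first order when $L=o(K)$. One selection per prompt already gives $\pi^2/(16K\log K)$, and budgets near $T_{\max}$ give $\pi^2/(16K^2)$. Fresh estimates would need order $K^2$ rollouts per group to match the latter. For comparison, DARE uses $\kappa=100$ with groups of eight.

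**No estimate-based sampler improves the rate.**

**Theorem 4.3 (Proof in Appendix F).** *Every family of symmetric samplers satisfies*

$$R\ge(1-o(1))\frac{\pi^2}{16K^2a^2}.$$

*Every family of estimate-based samplers satisfies $R\ge(1-o(1))/(2K^2a^2)$.*

Above the transition, the Beta sampler is therefore asymptotically optimal among symmetric samplers without knowing $T$ or $F$. It is within a factor $\pi^2/8<1.24$ of all estimate-based samplers.

### 4.3 Additional Investigations

**Policy drift.** In the clock model, let each difficulty be redrawn from $F$ at rate $1/t$. Suppose an ideal drift correction then replaces the estimate by a free $K$-rollout estimate of the new difficulty. This idealizes the purpose of DARE's importance weights. Let $T$ be the mean number of selections of a prompt between changes, and let $R$ be the long-run average loss.

**Corollary 4.4 (Proof in Appendix F).** *In this model the selected difficulties have long-run law proportional to $\widetilde M(d,t)\,dF$. Theorem 4.2(b,c) holds unchanged, and Theorem 4.3 holds for samplers with fixed weights. If there is no correction and $w>0$, the law is proportional to $(\widetilde M(d,t)+1)\,dF$.*

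The gain over Current FR thus survives this kind of drift. Refreshing an estimate when the difficulty changes preserves it, while refreshing at every step removes it.

**Scope.** The risk measures targeting, and says nothing about prompt diversity or final accuracy. We do not model DARE's cold start, shared buffer capacity or tier-dependent group sizes. The lower bounds do not cover samplers that tell apart prompts with equal estimates, for example by longer histories. Our finite-pool constants grow exponentially in $K$. We leave open the critical case $\kappa\sim K$, the exact finite-$K$ optimum between threshold budgets, and the best constant without symmetry.

## 5 Conclusion

A buffer that is rewritten only on selection uses its prompt's waiting times as an additional filter. For a sufficiently concentrated sampler, this lowers the selection error from order $1/K$ to order $1/(K\log(T\sqrt K))$, and eventually to order $1/K^2$. The Beta sampler attains the best rate available from such a buffer, so fresh re-estimation is not an upper benchmark for the quality of selection.

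## Appendix A: Related Works

**Online Data Selection.** The analyses in [2, 3] explain why intermediate difficulty is useful and screen prompts with fresh rollouts. Other methods maintain Bayesian or Kalman estimates [4, 7, 8]. In the score of [8], uncertainty is added to the variance of the sampling kernel, much as in Theorem 4.2(a). Besides [5], the closest algorithm is Fatemi's [6], whose basic form is our greedy sampler. That paper notes that prompts with zero priority starve, and leaves the choice between greedy and proportional selection as an open design question. Theorem 4.1 decides it for targeting accuracy in our model, at the threshold budgets. We know of no earlier rate or lower bound for the curriculum produced by this loop.

**Finite-Memory Decisions.** The idea that an arm's share of pulls is inversely proportional to its chance of being abandoned underlies the finite-memory rules of Robbins [9] and Samuels [10]. Our harmonic-mean formula is an instance of it. Hellman and Cover [11] bound time-invariant finite-memory tests through likelihood ratios. With two arms, Cover [12] showed that access to a clock removes the finite-memory barrier. Our lower bounds show that for a large pool addressed through its estimates, a barrier persists even with a clock and unlimited global memory.

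**Renewal Processes and Fluid Limits.** The clock model is a trap model in the sense of [13]. The concavity in Proposition 3.3 is a case of Brown's theorem [14], and we include a short proof. Fluid approximations are standard for many-armed systems [15]. Here the approximation must hold uniformly over adaptive samplers, including those that repeatedly name nearly empty classes.

## Appendix B: Proofs of Propositions 3.1 and 3.2

Follow one prompt through a schedule. Let $P(x)v_x$ be the expected number of redraws made so far while holding $x$. The expected number of draws so far is then $A=1+\sum_xP(x)v_x$. Each draw gives $x$ with probability $P(x)$, so the prompt holds $x$ with probability $P(x)(A-v_x)$. Initially $v=0$, and stage $(x,\lambda)$ performs the update

$$v_x\leftarrow(1-\lambda)v_x+\lambda A. \tag{4}$$

In particular, $A$ is nondecreasing, $0\le v_x\le A$, and $\sum_xP(x)(A-v_x)=1$.

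*Proof of Proposition 3.2.* Let $(z,B)$ be the analogue of $(v,A)$ for $Q$. Put $\delta=\sum_x(Q(x)-\Lambda P(x))_+$ and $D=\Lambda+\delta A$. At every stage,

$$\sum_xQ(x)(A-v_x)\le\Lambda\sum_xP(x)(A-v_x)+\delta A=D.$$

Hence, whenever $z_x\ge v_x/D$ for all $x$,

$$B=1+\sum_xQ(x)z_x\ge1+\frac{A-D}{D}=\frac AD. \tag{5}$$

The inequalities $z_x\ge v_x/D$ hold initially. By (4) and (5), a stage preserves them for the old value of $D$. They then hold for the new value, because $D$ does not decrease. So (5) holds at the end, and it is equivalent to (2). ∎

*Proof of Proposition 3.1.* Let $p_0>0$ be the minimum of $P_d(x)$ over $x\in\mathcal X$ and $d\in[\varepsilon,1-\varepsilon]$. We may assume $N\ge6|\mathcal X|$.

*Step 1: stability.* Fix a realized run and $P=P_d$. Suppose a vector $e$ starts at zero and that step $i$ performs

$$e_{x_i}\leftarrow(1-\lambda_i)e_{x_i}+\lambda_i(\bar e+\alpha_i),\qquad \bar e=\sum_xP(x)e_x,\qquad|\alpha_i|\le\eta. \tag{6}$$

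We claim that $\|e\|_\infty\le C\eta$ throughout the run.

Split the run into at most $C$ blocks of at most $N/(3|\mathcal X|)$ steps. At the start of a block, some letter $x^*$ is held by at least $N/|\mathcal X|$ prompts. It is held by at least $2N/(3|\mathcal X|)$ prompts throughout the block, so its values of $\lambda_i$ sum to at most $1/2$.

Let $E_0$ be $\|e\|_\infty$ at the start of the block. Let $H=\eta+\max|\bar e|$, with the maximum taken over the block, including its start. Each $e_x$ remains a convex combination of its starting value and numbers of modulus at most $H$. For $x^*$, the starting value keeps weight at least $1/2$. If $H>E_0$, averaging over $P$ gives

$$H-\eta\le H-\tfrac12p_0(H-E_0).$$

In either case $\|e\|_\infty\le\max(E_0,H)\le E_0+2\eta/p_0$ during the block. Summing over blocks proves the claim.

Taking $e=v$ and $\alpha_i=1$ shows that $v$ and $M_\sigma$ are bounded by $C$. The difference of the vectors $v$ for $d$ and $d'$ satisfies (6) with $|\alpha_i|\le C|d-d'|$. Thus $M_\sigma$ is also $C$-Lipschitz. Both bounds hold for every realized run.

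*Step 2: comparison.* Split $[\varepsilon,1-\varepsilon]$ into $O(1/\rho)$ intervals of width at most $\rho$. Fix one interval, a point $d$ in it, and $P=P_d$. Let $S$ be the set of prompts whose difficulty lies in the interval.

Among these prompts, let $J_x$ count the draws so far that gave $x$, including the initial draws. Let $U_x$ count the selections made while holding $x$, and put $B=|S|+\sum_xU_x$. Exactly $J_x-U_x$ prompts of $S$ hold $x$. Define $V_x$, initially zero, by adding $\lambda_i(J_x-U_x)/P(x)$ whenever $x_i=x$, using the counts before the step.

Condition on the difficulties. Selection within a class is uniform, so $U_x-P(x)V_x$ is a martingale. Also, $J_x-P(x)B$ is a martingale plus a term of modulus at most $C\rho B$. These martingales have at most $N+n$ increments, each of modulus at most one. By Doob's inequality, their largest modulus $\Xi_S$ over all letters and times satisfies $\mathbb E\,\Xi_S\le C\sqrt N$.

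We have the identity

$$\frac{J_x-U_x}{P(x)}=|S|+\sum_{x'}P(x')V_{x'}-V_x+\alpha,$$

where

$$\alpha=\frac{J_x-P(x)B}{P(x)}+\sum_{x'}\big(U_{x'}-P(x')V_{x'}\big)-\frac{U_x-P(x)V_x}{P(x)}.$$

So $e=V-|S|v$ satisfies (6) with $\eta=C(\rho B_{\rm end}+\Xi_S)$, where $B_{\rm end}$ is the final value of $B$. By Step 1, at the end of the run,

$$\Big|\sum_xU_x-|S|M_\sigma(d)\Big|\le C(\rho B_{\rm end}+\Xi_S).$$

Now sum over the intervals. The values $B_{\rm end}$ sum to $N+n$. Each $|S|/N$ differs from the $F$-mass of its interval by at most $N^{-1/2}$ in expectation. Since $g$ and $M_\sigma$ are bounded and Lipschitz, the expected error in the proposition is at most $C(\rho+\rho^{-1}N^{-1/2})$. Take $\rho=N^{-1/4}$. ∎

## Appendix C: Proof of Proposition 3.3

Let $\mu_x(t)$ be the probability that the prompt holds $x$ at time $t$. Then

$$\mu_x'=-w(x)\mu_x+P_d(x)M',\qquad M'=\sum_xw(x)\mu_x.$$

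Put $\zeta_x=\sqrt{P_d(x)w(x)}$ and $W=\operatorname{diag}(w)$. The vector with entries $\mu_x\sqrt{w(x)/P_d(x)}$ starts at $\zeta$ and evolves by the matrix $-(W-\zeta\zeta^\top)$. Therefore

$$M'(d,t)=\zeta^\top e^{-t(W-\zeta\zeta^\top)}\zeta.$$

The matrix $W-\zeta\zeta^\top$ is positive semidefinite by Cauchy–Schwarz. Hence $M'$ is positive and nonincreasing.

The prompts are independent in the clock model. By the law of large numbers, ring number $\lfloor TN\rfloor$ falls between times $t-\eta$ and $t+\eta$ with probability tending to one. The loss accumulated by either time, divided by $N$, converges to the corresponding integral. Letting $\eta\to0$ gives the limit of $R_N$.

Finally, stop the clock at an independent exponential time of mean $t$. Each draw is the last with probability $\mathbb E_d[(1+tw)^{-1}]$. The number of draws is geometric, which gives (3). ∎

## Appendix D: Proof of Theorem 4.1

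From now on write

$$u=2d-1,\qquad h=\operatorname{artanh}u,\qquad m=2X/K-1,$$

and index probabilities by $u$. The likelihood ratio relative to $u=0$ is

$$\frac{e^{Kmh}}{\cosh^Kh}\ \text{ for }X,\qquad\qquad \frac{\cosh(Kmh)}{\cosh^Kh}\ \text{ for }s=K|m|/2. \tag{7}$$

Let $|u'|\ge|u|$. By (7), the ratio $P_{d'}(s)/P_d(s)$ is nondecreasing in $s$. Apply (2) with $\Lambda$ equal to its value at $s=j$. The last term of (2) is then $p_j(d')-\Lambda p_j(d)$, so

$$\frac1{1+M_\sigma(d')}-p_j(d')\le\Lambda\Big(\frac1{1+M_\sigma(d)}-p_j(d)\Big).$$

Consequently $M_\sigma(d)\ge M_j(d)$ implies $M_\sigma(d')\ge M_j(d')$. Since $\ell$ is nondecreasing in $|u|$, there is a number $c$ with $|c|\le\|\ell\|_\infty$ such that $(\ell-c)(M_\sigma-M_j)\ge0$ everywhere. Integrating gives

$$\int\ell M_\sigma\,dF\ge T_jR^\star_j-\|\ell\|_\infty\Big|\int M_\sigma\,dF-T_j\Big|.$$

Proposition 3.1 with $g=\ell$ and $g=1$ proves the lower bound.

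While some prompt has $s<j$, the greedy sampler selects only such prompts. The numbers of times the prompts are selected before none remains are independent, with conditional means $M_j(d_q)$ and bounded variances. Their sum differs from $T_jN$ by $O(\sqrt N)$ in expectation, and their expected total loss is $NT_jR_j^\star$. This proves the upper bound. For $j=K/2$, the argument applies to every Beta sampler, since $w>0$ exactly when $s<K/2$. ∎

## Appendix E: Proof of Theorem 4.2

We use three standard binomial estimates:

$$\mathbb P_u(\pm(m-u)\ge x)\le e^{-Kx^2/2}\qquad(x\ge0), \tag{8}$$

$$\mathbb P_u(|m|\ge x)\le2e^{-KI(x)+Kx|h|}\qquad(|u|\le x\le1), \tag{9}$$

$$\log\mathbb P_0(|m|\ge x)\sim-KI(x)\qquad(0<x\le1,\ KI(x)\to\infty). \tag{10}$$

The first two are Hoeffding's and Chernoff's bounds. For the lower bound in (10), Stirling's formula gives each lattice point $m$ probability at least $cK^{-1/2}e^{-KI(m)}$. If $x\le1/2$, sum over $[x,x+K^{-1/2}]$. Otherwise use the first lattice point at or above $x$.

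We also use that $I(x)/x^2$ increases from $1/2$ to $\log2$ on $(0,1]$. In this notation the Beta weights are $w(m)=(1-m^2)^{\kappa/2}$.

**Part (a).** Put $y=\sqrt Ku$. For fixed $y$, $\sqrt Km$ converges in law to $Z\sim\mathcal N(y,1)$. Thus

$$\mathbb E_uw\to\mathbb Ee^{-\beta Z^2/2}=(1+\beta)^{-1/2}e^{-\beta y^2/(2(1+\beta))}.$$

Splitting at $|m|=|u|/2$ and using (8) gives the dominating bound

$$\mathbb E_uw\le e^{-Ku^2/8}+e^{-\kappa u^2/8}. \tag{11}$$

The selected law of $y$ therefore has second moment tending to $1/\beta+1$. Since $\ell=y^2/(4K)$, the first claim follows.

For any symmetric $w$, (7) writes $\mathbb E_uw$ as $(1-u^2)^{K/2}$ times a nondecreasing function of $|u|$. Such a factor can only increase the mean loss. So the risk is at least that of the law proportional to $(1-u^2)^{K/2}dF$, which is asymptotic to $1/(4K)$. For even $K$, keeping only $m=0$ attains this law.

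**Passing from $\widetilde M$ to $M$.** Concavity gives

$$\min(1,r)M(u,t)\le M(u,rt)\le\max(1,r)M(u,t),$$

and hence $M/2\le\widetilde M\le2M$. Dominating bounds therefore transfer from $\widetilde M$ to $M$.

Limits of ratios transfer too. Let $u$ and $t$ depend on $K$, and suppose that $\widetilde M(u,ct)/\widetilde M(0,ct)\to\psi<\infty$ for every fixed $c>0$. The functions

$$r\mapsto M(u,rt)/\widetilde M(0,t)\qquad\text{and}\qquad r\mapsto M(0,rt)/\widetilde M(0,t)$$

are concave, nondecreasing and bounded by $C(1+r)$. Every subsequence has a further subsequence along which they converge on $(0,\infty)$ to concave functions $\phi_1$ and $\phi_0$. By dominated convergence, the Laplace transform of $\phi_1$ is $\psi$ times that of $\phi_0$. So $\phi_1=\psi\phi_0$. As $\phi_0(1)\ge1/2$, we obtain $M(u,t)/M(0,t)\to\psi$.

Below, let $g(m)=(1+tw(m))^{-1}$ and $\Gamma(u)=\mathbb E_ug$, so that $\widetilde M=1/\Gamma-1$.

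**Part (b).** First take any $t\to\infty$ with $\log t=o(K)$, and fix $y=\sqrt Ku$. Choose $\beta'\in(\beta,1)$ and $m_0>0$ such that $1/w(m)\le e^{\beta'Km^2/2}$ for $|m|\le m_0$ and large $K$. By (8), the variables $e^{\beta'Km^2/2}$ are uniformly integrable. The region $|m|>m_0$ contributes at most $2te^{-Km_0^2/8}\to0$ to $t\Gamma(u)$. Hence

$$t\Gamma(u)\to\mathbb Ee^{\beta Z^2/2},\qquad\frac{\widetilde M(u,t)}t\to\sqrt{1-\beta}\;e^{-\beta y^2/(2(1-\beta))}.$$

Jensen's inequality gives $\widetilde M/t\le\mathbb E_uw$, so (11) supplies domination. The same limits hold with $ct$ in place of $t$.

Transferring to $M$, the selected law of $y$ has second moment tending to $1/\beta-1$, and the budget is of order $t/\sqrt K$. By monotonicity, the time corresponding to the given $T$ lies between $e^{L/2}$ and $e^{2L}$. It is therefore of the kind just treated, which proves (b).

**Part (c).** Fix $\beta_0>1$ with $\kappa\ge\beta_0K$ for large $K$. For $t>1$, define $b\in(0,1)$ by $tw(b)=1$, and set $L_b=KI(b)$. First take any sequence with $L_b\to\infty$. Put $y=Kbu$.

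*Step 1: $\Gamma(0)$ comes from $|m|\approx b$.* For $0\le m<1$,

$$-(\log w)'(m)=\frac{\kappa m}{1-m^2}\ge\beta_0K\operatorname{artanh}m=\beta_0KI'(m). \tag{12}$$

So $g(m)\le w(b)/w(m)\le e^{-\beta_0(L_b-KI(m))}$ for $|m|\le b$. By (9), $\mathbb P_0(KI(m)\ge x)\le2e^{-x}$. Integrating this tail and using $I(\theta b)\le\theta I(b)$, we get for $0<\theta\le1$

$$\mathbb E_0[g;\,|m|<\theta b]\le Ce^{-L_b-(\beta_0-1)(1-\theta)L_b}. \tag{13}$$

For $|m|\ge b$ we have $1/2\le g\le1$. Together with (10) and (13), this yields

$$\Gamma(0)=e^{-(1+o(1))L_b}.$$

In particular, (13) is $o(\Gamma(0))$ for each fixed $\theta<1$.

*Step 2: the limiting shape.* Keep $y$ in a bounded set. Since $Kb^2\to\infty$, we have $Kh^2\to0$ and $Kbh-y\to0$. Fix $\eta\in(0,1)$ and split $\Gamma(u)$ into three regions.

- The region $|m|>(1+\eta)b$ contributes $O(e^{-(1+\eta)L_b})=o(\Gamma(0))$, by (9).
- The region $|m|<(1-\eta)b$ contributes $o(\Gamma(0))$, by (13) and because the likelihood ratio (7) is bounded there.
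- In the remaining region, the likelihood ratio for $s$ lies between $\cosh((1-\eta)y)-o(1)$ and $\cosh((1+\eta)y)+o(1)$.

Letting $\eta\to0$ gives, uniformly on bounded sets of $y$,

$$\frac{\Gamma(u)}{\Gamma(0)}\to\cosh y,\qquad\frac{\widetilde M(u,t)}{\widetilde M(0,t)}\to\operatorname{sech}y.$$

By (12), replacing $t$ by $ct$ changes $L_b$ by at most $|\log c|$. It therefore changes $b$ by a factor $1+o(1)$. The transfer argument now gives $M(u,t)/M(0,t)\to\operatorname{sech}y$.

*Step 3: the tails.* For large $K$, (13) gives $\mathbb E_0[g;|m|\ge b/2]\ge\Gamma(0)/2$. By (7), for $|h|\le b/2$,

$$\Gamma(u)\ge\tfrac14\Gamma(0)e^{Kb|h|/2-Kh^2/2}\ge\tfrac14\Gamma(0)e^{Kb|h|/4}.$$

Also $\Gamma$ is nondecreasing in $|u|$, because $g$ is nondecreasing in $|m|$ and the likelihood ratios for $s$ are monotone. If $|u|\le3b$, then $\min(|h|,b/2)\ge|u|/6$. On this range it follows that

$$\widetilde M(u,t)\,\Gamma(0)\le4e^{-|y|/24}.$$

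If $|u|>3b$, then (8) gives $\Gamma(u)\ge1/4$ for large $K$. Since $-(\log w)'(m)\ge Km$, we also have

$$1-\Gamma(u)\le\mathbb P_u(|m|<|u|/2)+tw(u/2)\le e^{-Ku^2/8}+e^{-K(u^2/4-b^2)/2}\le2e^{-Ku^2/16}.$$

This range contributes $O((Kb^2)^{3/2})=O(L_b^{3/2})=o(1/\Gamma(0))$ to $\int(1+y^2)\widetilde M\,dy$, and is negligible.

*Step 4: risk and budget.* We have $\int\operatorname{sech}y\,dy=\pi$ and $\int y^2\operatorname{sech}y\,dy=\pi^3/4$. Since $\ell=y^2/(4K^2b^2)$, dominated convergence gives

$$R\sim\frac{\pi^2}{16K^2b^2},\qquad T\sim\frac{\pi f(1/2)}{2Kb}\,M(0,t).$$

As $\log M(0,t)\sim L_b$ and $\sqrt Kb$ is of order $\sqrt{L_b}$, the second relation implies $\log(T\sqrt K)\sim L_b$.

Now let $T<T_{\max}$ be the given budget. It corresponds to a unique $t$, because $\int M\,dF$ increases continuously to $T_{\max}$. Since $T<2^K$, there is a time $t'$ whose parameter $b'$ satisfies $KI(b')=L/2$. By what we have shown, its budget is eventually smaller than $T$, so $t>t'$. Hence $L_b\to\infty$, and Steps 1–4 apply to $t$. Finally, $L_b\sim L$ and $L_b\le K\log2$ give $I(b)\sim I(a)$. Because $I(x)/x^2$ is increasing, $b\sim a$. ∎

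## Appendix F: Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Put $y=Kau$. For a schedule $\sigma$, let $\nu$ be the measure $M_\sigma\,dF/T$ in the coordinate $y$. We first prove a bound uniformly over all schedules with $\nu(\mathbb R)\le2$.

Set $Z=2TKa/f(1/2)$ and $\psi(y)=A_\sigma(P_d)/Z$. The density of $\nu$ is

$$\big(\psi(y)-1/Z\big)\,f(d)/f(1/2).$$

The last factor tends to one uniformly on bounded sets of $y$. Also, $Z$ is of order $e^L\sqrt Ka$, so $Z\to\infty$ and $Z=O(e^L\sqrt L)$.

Fix $\eta,Y>0$. Define $k(y)=\operatorname{sech}((1+\eta)y)$ in the symmetric case, and $k(y)=e^{-(1+\eta)|y|}$ in the general case.

Let $0\le y\le y'\le Y+1$ correspond to $d$ and $d'$. By (7), on letters with $|m|\le(1+\eta)a$,

$$P_{d'}/P_d\le(1+o(1))\,k(y)/k(y').$$

If there are other letters, then $a<1$ and $KI(a)=L$. By (9), their total $P_{d'}$-probability is $O(e^{-(1+\eta)L})=o(1/Z)$. Proposition 3.2 therefore gives, uniformly in $y,y'$ and $\sigma$,

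$$\frac1{\psi(y')}\le(1+o(1))\frac{k(y)}{k(y')\psi(y)}+o(1). \tag{14}$$

It follows that $\psi$ is uniformly bounded on $[0,Y]$ for large $K$. Otherwise, along a subsequence, (14) would force $\psi\to\infty$ uniformly on $[Y,Y+1]$, contradicting $\nu(\mathbb R)\le2$.

For $0\le y\le y'\le Y$, inequality (14) thus becomes

$$\psi(y')k(y)-\psi(y)k(y')\ge-o(1).$$

Multiply by $y'^2-y^2$ and integrate over this triangle. The result is

$$\int_0^Yy^2\psi\,dy\ge\gamma\int_0^Y\psi\,dy-o(1),\qquad\gamma:=\frac{\int_0^Yy^2k\,dy}{\int_0^Yk\,dy}\le Y^2.$$

The same argument applies on $[-Y,0]$, and outside $[-Y,Y]$ we have $y^2\ge\gamma$. Therefore

$$\int y^2\,d\nu\ge\gamma\,\nu(\mathbb R)-o(1).$$

Apply this to the schedule defined by a run. By Proposition 3.1, as $N\to\infty$ with $K$ fixed, $\nu(\mathbb R)\to1$ in mean and

$$R_N-\frac{1}{4K^2a^2}\,\mathbb E\int y^2\,d\nu\to0.$$

Hence $\liminf_K4K^2a^2R\ge\gamma$. Now let $Y\to\infty$ and $\eta\to0$. Then $\gamma$ tends to $\pi^2/4$ in the symmetric case and to $2$ in the general case. ∎

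*Proof of Corollary 4.4.* With correction, the periods between changes of a prompt's difficulty are independent and identically distributed. Each is a run of the clock model with $d\sim F$, stopped at an exponential time of mean $t$. The renewal-reward theorem gives the law proportional to $\widetilde M\,dF$, and $T=\int\widetilde M\,dF$.

Appendix E proves all its estimates for $\widetilde M$, so Theorem 4.2(b,c) follows. For any fixed weights, $1/(1+\widetilde M)$ is the expectation of a $[0,1]$-valued function of the letter. It therefore satisfies (2), and the proof of Theorem 4.3 applies with $1+\widetilde M$ in place of $A_\sigma$.

Without correction and with $w>0$, divide a prompt's selections into maximal runs during which its difficulty is not redrawn. Each run starts with an independent difficulty from $F$. After each selection, the run ends with probability $\mathbb E_d[(1+tw)^{-1}]$. Its mean length is $\widetilde M+1$, and the renewal-reward theorem gives the last claim. ∎
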